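\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\bf E}}
\newcommand{\JDD}{\mathrm{JDD}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibrating the Joint Distribution Discrepancy:\\ Sharp Bounds for Rank-One Tensor Series of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint distribution discrepancy compares two laws of $L$ variables through products of $L$ kernel witness functions. Under the null hypothesis, its size is governed by the injective norm of a random series of rank-one tensors. For Gaussian coefficients we determine the mean of this norm up to constants depending only on $L$, with no assumption on the kernels, the dimensions or the dependence between the variables. It is equivalent to a variance parameter $\sigma$ plus Sudakov's lower bound, and also to a square function in which one witness is replaced by a Gaussian process. This extends the theorem of Lata\l a, van Handel and Youssef from matrices with independent entries to all rank-one series of all orders. For $N$ terms we also prove the explicit bound $\sigma+\tau\log^{L/2+1}N$, in which the logarithm multiplies only the weak variance parameter $\tau$. The outcome is a distribution-free test whose critical value adapts to the joint law.
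\end{abstract}

\section{Introduction}
A dataset shift may affect the inputs, the labels, the hidden representations of a network, or only the way in which these depend on each other. To detect it without knowing its type, one has to compare joint distributions. Long~\emph{et al.}~\cite{long} did this with tensor products of kernel embeddings. Solera and Palazzi~\cite{solera} turned the idea into a test in the manner of Gretton~\emph{et al.}~\cite{gretton}. They take a supremum over product witnesses $f(x)g(y)$, bound the associated \emph{joint Rademacher average}, and leave open the effect of dependence between $x$ and $y$.

Dependence does not threaten the validity of their test, because McDiarmid's inequality can be applied to whole observations. It can, however, change the size of the statistic, and their bound cannot see this. The bound identifies the supremum over products with a Hilbert norm. The supremum is in fact an injective tensor norm, which can be smaller by an arbitrarily large factor. The purpose of this paper is to find its true size, for any number of variables and any dependence between them.

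\section{Preliminaries}
Fix $L\ge2$. We write $\lesssim$ and $\asymp$ for bounds up to constants depending only on $L$, and $C,c$ for such constants. A subscript indicates further dependence. Hilbert norms of vectors are written $|\cdot|$, and $\cN(T,r)$ is the least number of Euclidean balls of radius $r$ that cover $T$.

An observation is a tuple $z=(z^1,\dots,z^L)$. The $l$-th variable has a measurable kernel $K_l$ with $K_l(z^l,z^l)\le1$, a separable RKHS with unit ball $\mathcal F_l$, and a feature map $\phi_l$.

\begin{definition}[Joint Distribution Discrepancy, after~\cite{solera}]
\[
\JDD(p,q)=\sup_{f_l\in\mathcal F_l}\Big(\E_p\prod_{l}f_l(z^l)-\E_q\prod_lf_l(z^l)\Big).
\]
For independent samples of size $m$ from $p$ and $q$, with empirical laws $\hat p$ and $\hat q$, put $\JDD_b=\JDD(\hat p,\hat q)$.
\end{definition}

\begin{definition}[Joint averages]
For $l\le L$, let $u^l_1,\dots,u^l_N$ be arbitrary vectors in a Hilbert space $\mathcal H_l$. Let $x=(x_1,\dots,x_L)$ range over the product of the unit balls, put $\theta(x)=(\prod_l\ip{x_l}{u_j^l})_{j\le N}$, and let $\Theta\subset\mathbb R^N$ be the set of these vectors. The joint Gaussian and Rademacher averages are
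\[
\mathcal G=\E\sup_x\ip{g}{\theta(x)}=\E\Big\|\sum_jg_j\,u_j^1\otimes\dots\otimes u_j^L\Big\|_{\rm inj},
\qquad \mathcal R=\E\sup_x\ip{\epsilon}{\theta(x)},
\]
where $g$ is standard Gaussian and $\epsilon$ is a vector of independent uniform signs. The variance and the weak variance are
\[
\sigma^2=\max_l\sup_x\sum_j|u_j^l|^2\prod_{i\ne l}\ip{x_i}{u_j^i}^2,\qquad
\tau^2=\sup_x|\theta(x)|^2 .
\]
\end{definition}

In the test, $u_j^l=\phi_l(z_j^l)$. One always has $\tau\le\sigma\lesssim\mathcal R\lesssim\mathcal G$.

For $L=2$, the noncommutative Khintchine inequality gives $\mathcal G\lesssim\sigma\sqrt{\log 2N}$, as in Rudelson~\cite{rudelson}. For matrices with independent entries, Bandeira and van Handel~\cite{bvh} moved the logarithm onto $\tau$, and Lata\l a~\emph{et al.}~\cite{lvhy} found the exact order; see~\cite{twosided} for non-Gaussian entries. For correlated entries, Bandeira~\emph{et al.}~\cite{bbvh} move the logarithm onto a parameter that can be much larger than $\tau$; see also~\cite{fock}. They show that the conjectured bound with $\tau$ itself~\cite[Conjecture~1.6]{bb} fails for general Gaussian matrices.

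For $L\ge3$ the spectral methods used for matrices are unavailable. Gu\'edon and Rudelson~\cite{gr} prove bounds of Rudelson's type, with a logarithm in the leading term. Estimates for Gaussian chaoses~\cite{latala,zhao} and for general tensor series~\cite{bgjlr} use parameters that sum over several slots at once, and these can be polynomially larger than $\sigma$. Boedihardjo~\cite{boed} obtained $\sigma+\tau\log^2d$ for independent entries in dimension $d$. Sharp bounds are also known when the factors are sampled from sub-Gaussian laws~\cite{zhiv,acs,cs}, an assumption that bounded kernels do not provide. We are not aware of an earlier two-sided estimate, or of a bound with leading term $\sigma$, for arbitrary rank-one series of order $L\ge3$.

\section{The test}
We first determine the joint Gaussian average. Let $G$ be a standard Gaussian vector in the span of $u^l_1,\dots,u_N^l$, and define
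\begin{equation}\label{eq:gamma}
\Gamma_l=\E\sup_x\Big(\sum_j\ip{G}{u_j^l}^2\prod_{i\ne l}\ip{x_i}{u_j^i}^2\Big)^{1/2}.
\end{equation}
In kernel terms, the $l$-th witness is replaced by a Gaussian process with covariance $K_l$. No cancellation between observations is left in this expression.

\begin{theorem}\label{thm:two}
For every family $(u_j^l)$,
\[
\mathcal G\ \asymp\ \max_{l\le L}\Gamma_l\ \asymp\ \sigma+\sup_{r>0}r\sqrt{\log\cN(\Theta,r)} .
\]
\end{theorem}

The constants depend neither on $N$ nor on the dimensions. Thus, beyond $\sigma$, a single scale of covering numbers determines the complexity of a product of RKHS balls. Bounding each $|\ip G{u_j^l}|/|u_j^l|$ in~\eqref{eq:gamma} by the maximum over $j$ gives
\begin{equation}\label{eq:log}
\mathcal G\lesssim\sigma\sqrt{\log 2N}.
\end{equation}
The next theorem removes the logarithm from $\sigma$.

\begin{theorem}\label{thm:weak}
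For every family $(u_j^l)$,
\[
\sigma\ \lesssim\ \mathcal R\ \lesssim\ \mathcal G\ \lesssim\ \sigma+\tau\,(\log 2N)^{L/2+1}.
\]
\end{theorem}

To state the test, define for a law $p$
\[
\sigma(p)^2=\max_l\sup_{f_i\in\mathcal F_i}\E_p\Big[K_l(z^l,z^l)\prod_{i\ne l}f_i(z^i)^2\Big],\qquad
\tau(p)^2=\sup_{f_i\in\mathcal F_i}\E_p\prod_if_i(z^i)^2 .
\]
For $\alpha\in(0,1)$ put $\lambda=(\log 2m)^{L/2+1}+\sqrt{\log(1/\alpha)}$ and $\Delta(p)=(\sigma(p)+\lambda\tau(p))/\sqrt m$.

\begin{theorem}\label{thm:test}
There is a constant $C_0=C_0(L)$ such that the test which rejects when
\[
\JDD_b>C_0\,\Delta\Big(\frac{\hat p+\hat q}2\Big)
\]
has the following properties, whatever the dependence between $z^1,\dots,z^L$.
\begin{enumerate}
\item[(i)] If $p=q$, it rejects with probability at most $\alpha$.
\item[(ii)] Its Type II error probability is at most $C\big(\Delta(\frac{p+q}2)+\lambda^2/m\big)/\JDD(p,q)$.
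\item[(iii)] If $p=q$, then
\[
c\,\frac{\sigma(p)-\tau(p)}{\sqrt m}-\frac Cm\ \le\ \E\,\JDD_b\ \le\ C\Big(\Delta(p)+\frac{\lambda^2}m\Big).
\]
The same upper bound holds for the mean of the critical value.
\end{enumerate}
\end{theorem}

Suppose that $\lambda\tau(p)+\lambda^2/\sqrt m\le c\,\sigma(p)$. Then the null statistic has mean of exact order $\sigma(p)/\sqrt m$, and the mean critical value is at most a constant times larger. For kernels with $K_l(z^l,z^l)=1$, such as RBF kernels, $\sigma(p)$ depends only on the marginal laws of $L-1$ variables. For two variables this answers the question of~\cite{solera}: in this regime, dependence does not change the order of the statistic.

\section{Examples}
\paragraph{Independent entries.}
Take one term $a_{\bf i}\,e_{i_1}\otimes\dots\otimes e_{i_L}$ for each ${\bf i}\in[d]^L$. The sum in~\eqref{eq:gamma} is linear in the squared coordinates of each $x_i$, so it is maximal at basis vectors. Theorem~\ref{thm:two} becomes
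\[
\mathcal G\asymp\max_l\ \E\max_{(i_s)_{s\ne l}}\Big(\sum_{i_l}a_{\bf i}^2G_{i_l}^2\Big)^{1/2}\lesssim\sigma+\tau\sqrt{\log d}.
\]
For $L=2$ this is the operator norm theorem of~\cite{lvhy}, in a form conjectured by Lata\l a and studied by van Handel~\cite{vh}.

\paragraph{The gain over the Hilbert norm.}
Let the $z^l$ be independent and uniform on $d$ symbols, with Kronecker kernels. Then $\sigma(p)=d^{-(L-1)/2}$ and $\tau(p)=d^{-L/2}$. For $m=d^L$, fixed $\alpha$ and large $d$, the critical value has order $(md^{L-1})^{-1/2}$. Calibration through the Hilbert norm gives $m^{-1/2}$.

\paragraph{Dependence can matter.}
Give each atom ${\bf i}\in\mathbb Z_d^L$ the weight $a_{\bf i}=\sqrt{p({\bf i})}$. The uniform law and the uniform law on $\{i_1+\dots+i_L=0\}$ have the same marginals of order $L-1$, and hence the same $\sigma$. By the first example, $\mathcal G\asymp\sigma$ for the former. For the latter, $\tau=\sigma$ and $\mathcal G\asymp\sigma\sqrt{\log d}$. So the term in $\tau$ cannot be dropped from Theorem~\ref{thm:weak}.

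\section{Limitations and conclusions}
Theorem~\ref{thm:two} gives the order of the joint Gaussian average in every case, and Theorem~\ref{thm:weak} reduces it to $\sigma$ under a polylogarithmic gap between $\tau$ and $\sigma$. We do not determine the best power of the logarithm; the last example shows that it is at least $1/2$. For signs, our upper and lower bounds match under the same gap, but not in general. We have not optimized the dependence on $L$. Theorem~\ref{thm:test} is sharp as a calibration of this statistic, and we do not claim minimax power among all tests. Finally, injective norms of order $L\ge3$ are hard to compute in the worst case~\cite{hl}, so the guarantees are statistical rather than algorithmic.

\section{Appendices}

\subsection{Preliminaries to the proofs}
We use the following standard facts. Here $G$ is a standard Gaussian vector in a Euclidean space, and $\|\cdot\|$ is a seminorm on that space.

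\begin{itemize}
\item[(F1)] \emph{Majorizing measure theorem, convex hull form}~\cite[\S2.11]{tal}. If $\E\|G\|\le1$, there are vectors $z_n$ with $|z_n|^2\le C/\log(n+1)$ and $\|y\|\le\sup_{n\ge1}|\ip{z_n}y|$ for all $y$.
\item[(F2)] \emph{Sudakov's inequality and its dual}~\cite[\S3.3]{lt}. For every bounded $T$, $r\sqrt{\log\cN(T,r)}\le C\,\E\sup_{t\in T}\ip Gt$. The Euclidean unit ball contains an $r$-net for $\|\cdot\|$ of cardinality at most $\exp(C(\E\|G\|)^2/r^2)$.
\item[(F3)] \emph{Gaussian inequalities}~\cite{lt,blm}. A $1$-Lipschitz function of $G$ has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For finite $T$, $\E\max_{t\in T}\ip Gt\le\max_T|t|\sqrt{2\log|T|}$. For a matrix $M$, $\sqrt{2/\pi}\,\|M\|_\HS\le\E|MG|\le\|M\|_\HS$.
\end{itemize}

The first lemma is a form of matching pursuit~\cite{mz}. It pays for the description of a vector with the decrease of the squared norm.

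\begin{lemma}\label{lem:greedy}
Let $\E\|G\|\le1$ and $r>0$. There is a countable set of words, each with a vector $d$ and a length $\ell\ge2+|d|^2/r^2$, such that $\sum e^{-\ell}\le1/2$ and the following holds. For every $y$ there is a word for which $y'=y-d$ satisfies
\[
\|y'\|\le r,\qquad |y'|\le|y|,\qquad \ell\le2+C\,\frac{|y|^2-|y'|^2}{r^2}.
\]
\end{lemma}

\begin{proof}
Put $\lambda_n=2+2\log(n+1)$ and take $z_n$ from (F1), so that $|z_n|^2\le C_1/\lambda_n$. As long as some $z=\pm z_n$ has $\ip zy>r$, replace $y$ by $y-t_nz$, where $t_n=r\lambda_n/C_1$. The squared norm drops by at least $2t_nr-t_n^2C_1/\lambda_n=t_nr$. Hence the process stops, at a vector $y'$ with $|\ip{z_n}{y'}|\le r$ for all $n$.

The word is the list of signed indices used, and it determines $d$. Put $\mu=|y|^2-|y'|^2$. Summing over the letters, $r\sum t_n\le\mu$. Therefore $|\ip d{y'}|\le\mu$ and $|d|^2=\mu-2\ip d{y'}\le3\mu$. Define $\ell=2+\sum\lambda_n+|d|^2/r^2$, which is at most $2+(C_1+3)\mu/r^2$. Since $\sum_{n\ge1}2e^{-\lambda_n}\le1/2$, the sum of $e^{-\ell}$ over all finite words is at most $2e^{-2}$.
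\end{proof}

\subsection{An inequality for arbitrary multilinear forms}
Let $A$ be a multilinear form on Euclidean spaces $E_0\times\dots\times E_L$. For a slot $s$, let $A_s(x)\in E_s$ be the vector obtained by filling the other slots with $x=(x_i)_{i\ne s}$. With all $x_i$ in the unit balls, define
\[
\|y\|_s=\sup_x\ip y{A_s(x)},\qquad \Gamma_s=\E\|G\|_s,
\]
\[
T_s(r)=\{A_s(x):\ \|x_i\|_i\le r\text{ for at least two slots }i\ne s\},\qquad
S_s(\eta)=\sup_{r>0}r\sqrt{\log\cN(T_s(r),\eta r)} .
\]
Let $h_s$ be the largest Hilbert--Schmidt norm of a matrix obtained by leaving $s$ and one other slot free and filling the rest from the unit balls.

\begin{proposition}\label{prop:main}
For every slot $s$ and $0<\eta\le1$,
\begin{equation}\label{eq:main}
\Gamma_s\le C\eta\max_{i\ne s}\Gamma_i+CS_s(\eta)+C_\eta h_s .
\end{equation}
In particular, $\Gamma_s\lesssim\max_{i\ne s}\Gamma_i$.
\end{proposition}

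The proof telescopes a convex quantity across the scales of a chain, and we later absorb the first term of~\eqref{eq:main}. Both devices are in the spirit of Talagrand's ellipsoid theorem~\cite{tal} and van Handel's interpolation method~\cite{vh2}.

\begin{proof}
By symmetry and scaling, let $s=0$ and $\max_{i\ge1}\Gamma_i=1$. Write $A(x),T,S,h$ for $A_0(x),T_0,S_0,h_0$. By (F3), $h\lesssim1$ and $\|y\|_i\le3|y|$ for $i\ge1$. The dual Sudakov inequality, applied in each slot, gives $S(1)\lesssim1$. So the last assertion follows from~\eqref{eq:main} with $\eta=1$.

\emph{Step 1: the chain.} Put $r_k=2^{-k}$. Given $x$ in the product of the unit balls, we construct approximations $x^k$, with $x^k=0$ for $k\le0$. Write $y^k=x-x^k$ and $d^k=x^k-x^{k-1}$. Once $x^1,\dots,x^k$ are known, define the following objects for each slot $i\ge1$; the index $i$ is suppressed.
\begin{itemize}
\item $M_k:E_i\to E_0$ is $A$ with the other slots filled from $x^k$, and $D_k=M_k-M_{k-1}$. The matrix $M_\infty$ is defined in the same way from $x$.
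\item $n_k$ is the number of singular values of $M_k$ larger than $\eta r_k$.
\item $\Pi_k$ is the projection onto the span, over $1\le j\le k$, of the left singular vectors of $M_j$ with singular value larger than $\eta r_j$. Put $R_k=(\Pi_k-\Pi_{k-1})M_k$.
\end{itemize}
All of these vanish for $k\le0$. Obtain $d_i^{k+1}$ by applying Lemma~\ref{lem:greedy} to $y_i^k$, with radius $r_{k+1}$ and the seminorm
\[
\frac13\Big(\|y\|_i+\frac{|R_ky|}{\|R_k\|_\HS}+\frac{|D_ky|}{\|D_k\|_\HS}\Big),\qquad 0/0=0 .
\]
Then, for $k\ge0$, we have $|x_i^k|\le2$ and
\begin{equation}\label{eq:stable}
\|y_i^k\|_i\le3r_k,\qquad |R_ky_i^{k+1}|\le3r_{k+1}\|R_k\|_\HS,\qquad |D_ky_i^{k+1}|\le3r_{k+1}\|D_k\|_\HS .
\end{equation}

A \emph{history} of level $k\ge1$ is the list of all words used in steps $1,\dots,k$ for some $x$. It determines $x^1,\dots,x^k$. Let $\ell_k$ be its total length and $\mu_k=4^{-k}\ell_k$. The sum of $e^{-\ell_k}$ over all histories of all levels is at most $1$. The decreases of $|y_i^k|^2$ add up to at most $1$, so Lemma~\ref{lem:greedy} gives
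\begin{equation}\label{eq:mu}
|d_i^k|^2\le\mu_k,\qquad \sum_k\mu_k\lesssim1 .
\end{equation}
Changing one slot at a time, we get
\begin{equation}\label{eq:M}
\|M_k-M_\infty\|_{\rm op}\lesssim r_k,\qquad \|D_k\|_\HS\lesssim h\sqrt{\mu_k}.
\end{equation}
In the same way $A(x^k)\to A(x)$, and
\begin{equation}\label{eq:split}
A(x^k)-A(x^{k-1})=\sum_iM_{k-2}d_i^k+\text{at most $L^2$ bilinear terms}.
\end{equation}
A bilinear term is a value of $A$ with one argument from $d^k$, a second from $d^{k-1}$ or $d^k+d^{k-1}$, and the others from $x^k,x^{k-1},x^{k-2}$. Let $g$ be a standard Gaussian vector in $E_0$.

\emph{Step 2: the bilinear terms.} The two distinguished arguments have Euclidean norm at most $3\sqrt{\mu_k}$ and seminorm at most $18r_k$. So each term equals $9\cdot2^{L-2}\mu_kv$ for some $v\in T(6/\sqrt{\ell_k})$ determined by the history.

Let $V_a$ be the set of all such $v$ from histories with $2^a\le\ell_k<2^{a+1}$. Then $|V_a|\le L^2e^{2^{a+1}}$ and $V_a\subset T(\rho_a)$, where $\rho_a=6\cdot2^{-a/2}$. Write each $v$ as a centre of a minimal $\eta\rho_a$-cover of $T(\rho_a)$ plus an error. By (F3),
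\[
\E\max_{v\in V_a}\ip gv\lesssim S(\eta)+\eta .
\]
This maximum has standard deviation at most $\min(\rho_a,h)\le\sqrt{\rho_ah}$. The sum of these deviations over $a\ge1$ is $\lesssim\sqrt h\le\eta+h/\eta$. By~\eqref{eq:mu}, the bilinear terms contribute $\lesssim S(\eta)+\eta+h/\eta$ to $\E\sup_x\ip g{A(x)}$.

\emph{Step 3: counting singular values.} Fix $i$. By~\eqref{eq:M}, there is an integer $b=b(\eta,L)$ with $\|M_{k+b}-M_\infty\|_{\rm op}\le\eta r_k/3$ for all $k$. By Weyl's inequality, $n_k$ is at most the number of singular values of $M_\infty$ above $\eta r_k/3$, plus $9\|M_k-M_{k+b}\|_\HS^2/(\eta r_k)^2$. Since $\|M_\infty\|_\HS\le h$, equations~\eqref{eq:mu} and~\eqref{eq:M} give
\begin{equation}\label{eq:count}
\sum_kr_k^2n_k\lesssim_\eta h^2 .
\end{equation}

\emph{Step 4: the linear terms.} Put $v_k=(I-\Pi_{k-2})M_{k-2}d_i^k$, so that $|v_k|\le4\eta r_k\sqrt{\mu_k}$. Summation by parts gives
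\[
\sum_kM_{k-2}d_i^k=\sum_kv_k+\sum_{k\ge1}(\Pi_k-\Pi_{k-1})w_k,
\]
where
\[
w_k=\sum_{j\ge k+2}M_{j-2}d_i^j=M_ky_i^{k+1}+\sum_{j>k}D_jy_i^{j+1}.
\]
All series converge by~\eqref{eq:stable}. The projection $\Pi_k-\Pi_{k-1}$ has rank at most $n_k$, and $\|R_k\|_{\rm op}\le\eta r_{k-1}+\|D_k\|_{\rm op}\lesssim r_k$. Hence $\|R_k\|_\HS\lesssim r_k\sqrt{n_k}$, and~\eqref{eq:stable} yields
\[
|(\Pi_k-\Pi_{k-1})w_k|\lesssim r_k\zeta_k,\qquad \zeta_k=r_k\sqrt{n_k}+h\sum_{j>k}2^{k-j}\sqrt{\mu_j}.
\]
By~\eqref{eq:mu} and~\eqref{eq:count}, $\sum_k\zeta_k^2\lesssim_\eta h^2$.

Let $Y\ge0$ be the least number such that, for all histories of all levels,
\[
\ip g{v_k}\le Y|v_k|\sqrt{\ell_k},\qquad |(\Pi_k-\Pi_{k-1})g|\le\sqrt{n_k}+Y\sqrt{\ell_k}.
\]
For $t\ge2$, a union bound gives $\Pr(Y>t)\le2\sum e^{-t^2\ell_k/2}\le2e^{-t^2/4}$. So $\E Y\lesssim1$. Since $r_k\sqrt{\ell_k}=\sqrt{\mu_k}$, we have for all $x$ simultaneously
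\[
\Big\langle g,\sum_kM_{k-2}d_i^k\Big\rangle\lesssim\eta Y\sum_k\mu_k+\sum_k\zeta_k\big(r_k\sqrt{n_k}+Y\sqrt{\mu_k}\big)\le C\eta Y+C_\eta h(h+Y).
\]
Take expectations, sum over $i$, and recall that $h\lesssim1$. With~\eqref{eq:split} and Step 2, this proves~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem 1}
Discard zero terms and restrict to the spans of the vectors. Put $e_j^l=u_j^l/|u_j^l|$ and $a_j=\prod_l|u_j^l|$. We apply Proposition~\ref{prop:main} to the form $A(b,x)=\ip b{\theta(x)}$, with $E_0=\mathbb R^N$. Then $\Gamma_0=\mathcal G$, and for $l\ge1$ the quantity $\Gamma_l$ is~\eqref{eq:gamma}.

With slots $0$ and $l$ free, the form is the matrix
\begin{equation}\label{eq:Mt}
My=\big(t_j\ip y{e_j^l}\big)_j,\qquad t_j=a_j\prod_{i\ne l}\ip{x_i}{e_j^i},\qquad \|M\|_\HS=|t|\le\sigma .
\end{equation}
With two slots $l,i\ge1$ free, it is $\sum_jb_jc_j\,e_j^l\otimes e_j^i$, where $c_j=a_j\prod_{s\ne l,i}\ip{x_s}{e_j^s}$. The map $\beta\mapsto\sum_j\beta_jc_je_j^l$ has norm at most $\sigma$, by the definition of $\sigma$. Expanding in an orthonormal basis $(\omega)$ of $\mathcal H_i$, the squared Hilbert--Schmidt norm is therefore at most $\sigma^2\sum_{\omega,j}b_j^2\ip{e_j^i}\omega^2\le\sigma^2$. Thus $h_s\le\sigma$ for every slot.

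The proposition gives $\Gamma_0\lesssim\max_{l\ge1}\Gamma_l$. Insert this in~\eqref{eq:main} for $s\ge1$, and choose $\eta_0=\eta_0(L)$ small enough to absorb the first term. We obtain
\begin{equation}\label{eq:reduce}
\mathcal G\lesssim\max_{l\ge1}\Gamma_l\lesssim\sigma+\max_{l\ge1}S_l(\eta_0).
\end{equation}

Fix $l\ge1$, $r>0$ and $\varepsilon\in(0,1)$, and put $\rho=\varepsilon r$. Any $v\in T_l(r)$ has the form $M^*b$, with $M$ as in~\eqref{eq:Mt} and $|b|\le1$. At least one of the two slots with small seminorm is not slot $0$, so $\|M\|_{\rm op}\le r$. Let $\beta$ be the projection of $b$ onto the left singular vectors of $M$ with singular value above $\rho$. Then $\beta=Mx_l/\rho$ for some $|x_l|\le1$. In summary,
\begin{equation}\label{eq:beta}
|v-M^*\beta|\le\varepsilon r,\qquad\|M\|_{\rm op}\le r,\qquad \beta=\theta(x)/\rho,\qquad|\beta|\le1 .
\end{equation}

Choose $\hat\beta$ with $|\beta-\hat\beta|\le\varepsilon$ from a fixed subset of the unit ball of size at most $\cN(\Theta,\varepsilon\rho)$. Then $|v-M^*\hat\beta|\le2\varepsilon r$. For fixed $\hat\beta$, the vector $M^*\hat\beta=\sum_jt_j\hat\beta_je_j^l$ is the image of $t$ under a fixed map of Hilbert--Schmidt norm at most $1$. Since $|t|\le\sigma$, (F2) covers all these images by $\exp(C\sigma^2/\rho^2)$ balls of radius $\rho$. Therefore
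\[
\log\cN(T_l(r),3\varepsilon r)\le\log\cN(\Theta,\varepsilon^2r)+C\sigma^2/(\varepsilon r)^2 .
\]
With $\varepsilon=\eta_0/3$, the right side of~\eqref{eq:reduce} is $\lesssim\sigma+\sup_rr\sqrt{\log\cN(\Theta,r)}$. By (F2) and (F3), this is in turn $\lesssim\mathcal G$. \qed

\subsection{Proof of Theorem 2}
The first two inequalities are the Khintchine--Kahane inequality and the comparison of signs with Gaussians~\cite{lt}. For the third, assume $N\ge2$ and scale so that $\sigma=1$. By~\eqref{eq:reduce}, it suffices to cover $T_l(r)$. We use a packing argument: if a random vector $\hat v$ satisfies $\Pr(|\hat v-v|\le t)\ge e^{-\ell}$ for every $v\in T$, then $\cN(T,2t)\le e^\ell$.

Fix $\varepsilon$ and $\rho=\varepsilon r$. If $\rho\ge\tau$, one ball of radius $\rho$ covers $T_l(r)$. Otherwise put $k=\rho^{-2}$, so that $k\ge\tau^2k\ge1$. For $x,\beta$ as in~\eqref{eq:beta}, write
\[
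f_{ij}=\ip{x_i}{e_j^i},\qquad \nu_j=\beta_j^2=ka_j^2\prod_if_{ij}^2,\qquad s_j=k\min_if_{ij}^2 .
\]
We regard $\nu$ as a measure on $[N]$ of mass at most $1$. Since $\sum_{j:\nu_j>0}\nu_j/f_{ij}^2\le k$ for each $i$,
\begin{equation}\label{eq:small}
\nu\{j:s_j<\delta\}\le L\delta\qquad(\delta>0).
\end{equation}

For positive semidefinite operators $Q_i$ on $\mathcal H_i$, put $Q_i[j]=\ip{e_j^i}{Q_ie_j^i}$ and
\[
\Phi_i(Q)=\sum_ja_j^2\prod_{i'\ne i}Q_{i'}[j]\ e_j^i\otimes e_j^i .
\]
Spectral decomposition of the $Q_{i'}$ shows that
\begin{equation}\label{eq:Phi}
\tr\Phi_i(Q)\le\prod_{i'\ne i}\tr Q_{i'},\qquad \|\Phi_i(Q)\|_{\rm op}\le\tau^2\prod_{i'\ne i}\tr Q_{i'} .
\end{equation}

Maurey's empirical method~\cite{pisier} approximates $v$ by about $k$ sampled indices. Guessing each index uniformly costs $\log N$, which is the loss in~\eqref{eq:log}. The next lemma uses a much smaller sample to improve the distribution from which we guess. Locating a set from a small fingerprint is also the idea behind graph containers~\cite{kw}.

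\begin{lemma}\label{lem:locate}
Let $w\ge2$ and $\delta=w^{-1/(L^2+5L+2)}$. There is a randomized map $\pi\mapsto\pi'$ between probability vectors on $[N]$, which does not depend on $x$, with the following property. Suppose that $0<\nu_j\le e^w\pi_j$ and $s_j\le w^2$ for all $j$ in a set $J$. Then, with probability at least
\[
\exp\big(-C\delta k-C\tau^2k\,w^{L+1}\log N\big),
\]
we have $\nu_j\le w^C\pi'_j$ for all $j\in J$ outside a set of $\nu$-mass at most $C\delta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:small}, we may assume that $f_{ij}^2\ge\delta/k$ for all $i$ and all $j\in J$. Steps 1--3 describe a random experiment that depends on $x$ and $J$. Step 4 guesses its outcome.

\emph{Step 1: witnesses that are averages over $J$.} Put $\tilde e_{ij}=e_j^i/f_{ij}$ and $\psi(t)=t^2/(1+t^2)$. Let $\xi=(\xi_i)$ maximize
\[
\sum_{j\in J}\nu_j\prod_i\psi(\ip{\xi_i}{\tilde e_{ij}})-\delta^2\sum_i|\xi_i|^2 .
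\]
The choice $x/\sqrt\delta$ has value at least $\nu(J)-2L\delta$. Hence $|\xi_i|^2\le2L/\delta$, and the product of the $\psi$'s is at least $1/2$ on $J$ outside mass $4L\delta$. Where it is, we have
\begin{equation}\label{eq:a}
f_{ij}^2\le\ip{\xi_i}{e_j^i}^2\quad\text{for all }i .
\end{equation}
Stationarity gives
\[
\xi_i=\delta^{-2}\sum_{j\in J}\nu_j\alpha_{ij}\tilde e_{ij},\qquad
\alpha_{ij}=\tfrac12\psi'(\ip{\xi_i}{\tilde e_{ij}})\prod_{i'\ne i}\psi(\ip{\xi_{i'}}{\tilde e_{i'j}}).
\]
Put $\Sigma_i=\Phi_i((\xi_{i'}\otimes\xi_{i'})_{i'})$, so that $\tr\Sigma_i\lesssim\delta^{1-L}$. Since $|\psi'|\le1$ and $\psi(t)^2\le t^2$, the definition of $\nu_j$ gives
\begin{equation}\label{eq:cov}
\sum_{j\in J}\nu_j\alpha_{ij}^2\,\tilde e_{ij}\otimes\tilde e_{ij}\preceq k\Sigma_i .
\end{equation}

\emph{Step 2: a small sample.} Let $n=\lceil\delta k/w\rceil$, and draw $n$ independent indices from the mixture $\nu|_J+(1-\nu(J))\pi$. Give a draw $j$ the value $\delta^{-2}\alpha_{ij}\tilde e_{ij}$ if it comes from the first component, and $0$ otherwise. The average $\bar\xi_i$ of these values has mean $\xi_i$. By~\eqref{eq:cov}, its covariance is at most $\delta^{-5}w\Sigma_i$.

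Let $P_i$ be the projection onto the span of the sampled $e_j^i$, and choose an orthonormal basis of this span by a fixed rule. Round the coordinates of $\bar\xi_i$, independently and without bias, to adjacent multiples of $n^{-1/2}$. Call the result $\hat\xi_i$. The rounding error has conditional covariance at most $P_i/n$. Put
\[
R_i=3\,\hat\xi_i\otimes\hat\xi_i+\frac{3P_i}{\delta n},\qquad\kappa=3\delta^{-6}w .
\]
Call $j\in[N]$ \emph{regular} if
\begin{equation}\label{eq:b}
\ip{\xi_i}{e_j^i}^2\le R_i[j]+\kappa\Sigma_i[j]\quad\text{for all }i .
\end{equation}
Markov's inequality for the sampling and rounding errors shows that each $j$ is irregular with probability at most $2L\delta$.

Split the sum defining $\Sigma_i$ into regular and irregular indices. The regular part is at most $\Phi_i(R+\kappa\Sigma)$, and the irregular part has mean at most $2L\delta\Sigma_i$. So for each $i$ and $j$, except with probability $4L\delta$,
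\begin{equation}\label{eq:c}
\Sigma_i[j]\le2\,\Phi_i(R+\kappa\Sigma)[j].
\end{equation}
Put $B=C\delta^{-L-5}w$, with $C$ large. Then $\kappa\le B$ and $\kappa\tr\Sigma_i\le B$. Also $\E\tr R_i\lesssim\delta^{-L-4}w$. By Markov's inequality, with probability at least $1/2$ we have $\tr R_i\le B$ for all $i$, and~\eqref{eq:b} and~\eqref{eq:c} hold for all $i$ and all $j$ outside mass $C\delta$. Fix such an outcome.

\emph{Step 3: replacing the unknown $\Sigma$.} The operator $\kappa\Sigma_i$ is a nonnegative combination of the $e_j^i\otimes e_j^i$, with trace at most $B$. So there are independent random indices $j_1,\dots,j_L$ such that $X_i=B\,e_{j_i}^i\otimes e_{j_i}^i$ satisfies $\E X_i\succeq\kappa\Sigma_i$. Let $W_i$ be the average of $\Phi_i(R+X)$ over $n_0$ independent copies of this tuple of indices. By multilinearity and independence, $\E W_i\succeq\Phi_i(R+\kappa\Sigma)$.

By~\eqref{eq:Phi}, $\tr W_i\le(2B)^{L-1}$, and $W_i[j]$ is an average of independent variables in $[0,b]$, where $b=\tau^2(2B)^{L-1}$. This is where the weak variance enters. Chebyshev's inequality gives $\Pr(W_i[j]<\frac12\E W_i[j])\le4b/(n_0\E W_i[j])$. Hence, except with probability $\delta$,
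\begin{equation}\label{eq:d}
\E W_i[j]\le2W_i[j]+\frac{4b}{\delta n_0}.
\end{equation}
Take $n_0=\lceil16\kappa bk/\delta^2\rceil$. By the choice of $\delta$, we have $n_0\lesssim\delta^{-2}B^L\tau^2k\lesssim w^{L+1}\tau^2k$.

With probability at least $1/2$, inequality~\eqref{eq:d} holds for all $i$ and all $j$ outside mass $2L\delta$. Combining~\eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c} and~\eqref{eq:d}, we find that on $J$, outside mass $C\delta$,
\[
f_{ij}^2\le R_i[j]+4\kappa W_i[j]+\frac\delta{2k}.
\]
The last term is at most $f_{ij}^2/2$. So $f_{ij}^2\le Q_i[j]$ for $Q_i=2R_i+8\kappa W_i$, and $\tr Q_i\lesssim B^L$. Using the slot that attains the minimum in $s_j\le w^2$, we get
\[
\nu_j\le w^2\sum_{i}a_j^2\prod_{i'\ne i}Q_{i'}[j].
\]
Let $\pi'$ be proportional to the right side, or uniform if that vanishes identically. By~\eqref{eq:Phi}, the right side has total mass at most $w^C$. Thus the experiment produces a suitable $\pi'$ with probability at least $1/4$.

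\emph{Step 4: guessing.} The vector $\pi'$ is a function of the $n$ sampled indices, the vectors $\hat\xi_i$, and the $Ln_0$ indices of Step 3. This function does not involve $x$ or $J$. Our randomized map draws the first $n$ indices from $\pi$. It draws each $\hat\xi_i$ uniformly among the lattice points of norm at most $\sqrt B$, of which there are at most $(CB)^{n/2}$. It draws the remaining indices uniformly from $[N]$.

The mixture in Step 2 is at most $(e^w+1)\pi$. So each successful outcome is at most $(e^w+1)^n(CB)^{Ln/2}N^{Ln_0}$ times more likely in the experiment than under the guess. The logarithm of this factor is $\lesssim nw+n_0\log N\lesssim\delta k+\tau^2k\,w^{L+1}\log N$.
\end{proof}

\emph{Iterating the lemma.} Let $w_*=w_*(\varepsilon,L)\ge2$ be a power of two so large that $w^C\le e^{w/2}$ for $w\ge w_*$, and that the exceptional masses in Lemma~\ref{lem:locate}, summed over the powers of two $w\ge w_*$, total at most $\varepsilon^2$. Let $w_1$ be the least power of two with $w_1\ge\max(w_*,\log N)$. Start with the uniform vector $\pi^{(w_1)}$ and $J=\{j:\nu_j>0\}$, so that $\nu_j\le e^{w_1}\pi_j^{(w_1)}$.

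For $w=w_1,w_1/2,\dots,2w_*$, proceed as follows. Set aside the indices of $J$ with $s_j>w^2$. Apply the lemma to the rest to obtain $\pi^{(w/2)}$ from $\pi^{(w)}$, and discard its exceptional set. The remaining indices satisfy $\nu_j\le e^{w/2}\pi_j^{(w/2)}$ and form the new $J$.

Let $\bar\pi$ be the normalization of $\sum_w\pi^{(w)}/w$, which has mass at most $1$. Its law does not depend on $x$. Put $\Lambda=k\,(1+\tau^2\log^{L+2}N)$. The costs of the rounds form two geometric series, so all rounds succeed with probability at least $e^{-C_\varepsilon\Lambda}$. In that case every index that was set aside, or that survived to the end, satisfies
\begin{equation}\label{eq:located}
\log(\nu_j/\bar\pi_j)\le2\big(w_*+\sqrt{s_j}\big).
\end{equation}
Let $J_*$ consist of those among them with $s_j\ge\varepsilon^2$. By~\eqref{eq:small}, the complement of $J_*$ has $\nu$-mass at most $(L+1)\varepsilon^2$.

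\emph{The final sample.} Put $c_j=t_j\beta_j$ for $j\in J_*$, with $t$ as in~\eqref{eq:Mt}, and let $v'=\sum_{j\in J_*}c_je_j^l$. By~\eqref{eq:beta}, $|v-v'|\le C\varepsilon r$. Moreover, $\sum|c_j|\le|t||\beta|\le1$ and
\[
|c_j|=\frac{\nu_j}{\sqrt k\,|f_{lj}|}\le\frac{\nu_j}{\sqrt{s_j}} .
\]
Together with~\eqref{eq:located} and $s_j\ge\varepsilon^2$, this gives
\begin{equation}\label{eq:kl}
\sum_{j\in J_*}|c_j|\log_+(|c_j|/\bar\pi_j)\le C_\varepsilon .
\end{equation}
Make $\lceil4k\rceil$ independent draws, each equal to $\operatorname{sign}(c_j)e_j^l$ with probability $|c_j|$ and to $0$ with the remaining probability. With probability at least $3/4$, their average is within $k^{-1/2}=\varepsilon r$ of $v'$.

The guess instead draws each signed index with probability $\bar\pi_j/4$, and $0$ with probability $1/2$. By~\eqref{eq:kl} and Markov's inequality, with probability at least $3/4$ under the first law, its likelihood ratio with respect to the guess is at most $e^{C_\varepsilon k}$. Hence the guessed average $\hat v$ is within $\varepsilon r$ of $v'$ with conditional probability at least $e^{-C_\varepsilon k}/2$.

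The law of $\hat v$ does not depend on $v$, and $\Pr(|\hat v-v|\le C\varepsilon r)\ge e^{-C_\varepsilon\Lambda}$ for every $v\in T_l(r)$. Choose $\varepsilon=\eta_0/(2C)$. The packing argument gives $S_l(\eta_0)^2\lesssim r^2\Lambda\lesssim1+\tau^2\log^{L+2}N$, and~\eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of Theorem 3}
Let $Z_j$ and $Z_j'$ be the feature tensors $\bigotimes_l\phi_l(z^l)$ of the two samples. The series $(Z_j)$ has parameters $\sqrt m\,\sigma(\hat p)$ and $\sqrt m\,\tau(\hat p)$. For any two laws, $\sigma(\frac{p+q}2)\asymp\sigma(p)+\sigma(q)$, and likewise for $\tau$.

(i) Under the null, swapping the $j$-th observations of the two samples preserves their joint law and the pooled empirical law. We may therefore replace $\JDD_b$ by $F(\epsilon)=\|\sum_j\epsilon_j(Z_j-Z_j')\|_{\rm inj}/m$ and condition on the data. Theorem~\ref{thm:weak} gives $\E_\epsilon F\lesssim\Delta(\frac{\hat p+\hat q}2)$. The function $F$ is convex, with Lipschitz constant at most $b=2\tau(\frac{\hat p+\hat q}2)/\sqrt m$. Hence $\Pr(F>\E_\epsilon F+t)\le e^{-t^2/(8b^2)}$~\cite[Theorem~6.10]{blm}. Taking $t=b\sqrt{8\log(1/\alpha)}$ proves (i).

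(ii) Put $R(p)=\E\|\sum_j\epsilon_jZ_j\|_{\rm inj}/m$. Product witnesses are bounded by $1$, so symmetrization and contraction~\cite{lt} give
\[
\E\,\tau(\hat p)^2\le\tau(p)^2+CR(p).
\]
Symmetrization also bounds $\E\,\sigma(\hat p)^2-\sigma(p)^2$ by
\[
\frac2m\sum_l\E\sup_f\Big|\sum_j\epsilon_jK_l(z_j^l,z_j^l)\prod_{i\ne l}f_i(z_j^i)^2\Big| .
\]
Each supremum is at most the injective norm of a rank-one series of order $2L-2$, in which every feature $\phi_i$ with $i\ne l$ appears twice. When one slot is dropped, a copy of each feature remains, and all other factors are at most $1$. So the variance parameter of this series is at most $\sqrt m\,\sigma(\hat p)$. By~\eqref{eq:log}, the display is $\lesssim\E\,\sigma(\hat p)\sqrt{\log(2m)/m}$. It follows that
\[
\E\,\sigma(\hat p)^2\lesssim\sigma(p)^2+\log(2m)/m .
\]
Theorem~\ref{thm:weak}, applied conditionally on the sample, now gives
\[
R(p)\lesssim\E\,\Delta(\hat p)\lesssim\Delta(p)+\frac{\lambda^2}m+\lambda\sqrt{\frac{R(p)}m}.
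\]
Solving this inequality shows that $R(p)$ and $\E\,\Delta(\hat p)$ are both $\lesssim\Delta(p)+\lambda^2/m$. The same holds for $q$. By symmetrization, $\E|\JDD_b-\JDD(p,q)|\le2R(p)+2R(q)$. If the test accepts, then $\JDD(p,q)$ is at most this deviation plus the critical value. Markov's inequality gives (ii).

(iii) The upper bounds were just proved. For the lower bound, fix $l$ and witnesses $f_i$ for $i\ne l$, and put $W=\phi_l(z^l)\prod_{i\ne l}f_i(z^i)$. Then $|W|\le1$ and $|\E W|\le\tau(p)$. The sum $U=\sum_j(W_j-W_j')$ satisfies $|U|\le m\,\JDD_b$ and $\E|U|^2\ge2m(\E|W|^2-\tau(p)^2)$. Its terms are bounded by $2$, so the Hoffmann-J\o rgensen inequality~\cite{lt} gives $(\E|U|^2)^{1/2}\le C(\E|U|+1)$. Take the supremum over $l$ and the $f_i$. \qed

\end{document}
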